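# Data-Efficient Quickest Change Detection with Bounded Scores and Arbitrary Post-Change Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection with on-off observation control is studied without a model for the post-change data. The pre-change observations are i.i.d. with a known density. Evidence is measured by a log likelihood ratio that is bounded in absolute value by $b$ and has Kullback–Leibler number $I$. The objective is to minimize the worst-case expected evidence, observed or skipped, that accumulates between the change and the alarm. The constraints are a false alarm rate $\alpha$ and a long-run pre-change duty cycle $\beta$.

Let $\psi(\beta)=1/\beta-1+\log\beta$. If the post-change data do not depend on the sampling, the minimum is $\log(I/\alpha)+\psi(\beta)$. If they can react to past sampling decisions, it is $\log(I/\alpha)+2\psi(1-\sqrt{1-\beta})$. Both formulas hold for fixed $\beta$ as $\alpha\to0$, up to an $O(b)$ error for small $b$. For every $b$, both minima are $|\log\alpha|+O(1)$. For deterministic policies there is instead an explicit critical duty cycle, below which the minimum is at least a constant times $1/\alpha$.

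The first formula rests on a sample-path comparison with the CuSum algorithm. The comparison extends to subadditive statistics that are bounded above on single observations. It makes them data-efficient under any stationary ergodic pre-change law that gives them a negative drift.

## I. Introduction

In quickest change detection, observations $\{X_n\}$ arrive one at a time, and their law changes at an unknown time $\nu$. An alarm is to be raised soon after $\nu$ and only rarely before it. In the i.i.d. model the observations have density $f_0$ before the change and $f_1$ after it. Minimax formulations of this model are given in [3] and [4]. The CuSum algorithm of [2] is shown to be exactly optimal for the first of them in [5], and an asymptotic theory for dependent data is developed in [6].

In [7] and [1], Banerjee and Veeravalli allow observations to be skipped, and they constrain the use of observations before the change. The main result of [1] is that skipping is almost free. For any fixed pre-change duty cycle, the delay of their DE-CuSum algorithm stays within a constant of that of the CuSum algorithm.

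This conclusion is extended to composite post-change laws in [8], to sensor networks in [9], to classes with a least favorable law in [10] and [12], and to several experiments in [11]. Related sampling constraints are studied in [13]–[15]. The guarantees in [1] and [8]–[12] are derived from a model of independent post-change observations.

The CuSum algorithm has a guarantee that needs no such model. On every data sequence, it stops as soon as some interval has accumulated more log likelihood ratio than its threshold. The change may be intermittent, gradual, dependent, or produced by an attacker. It is therefore natural to ask whether skipping is still almost free when this guarantee has to be kept, and what its price is.

In this paper we answer these questions for log likelihood ratios bounded by $b$. The answer depends on what the post-change data can know about the sampling.

1. **Nothing.** The price of duty cycle $\beta$ is $\psi(\beta)+O(b)$ nats. It is attained by a CuSum algorithm that wakes at random and pays a random toll on waking.
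2. **The past sampling decisions.** The price is $2\psi(1-\sqrt{1-\beta})+O(b)$ nats. It is attained by an importance-weighted CuSum algorithm.
3. **The current decision as well.** The price is bounded if and only if $\beta$ is at least an explicit critical value. The same threshold applies to deterministic policies, even in case 1.

Here "price" means the excess over $\log(I/\alpha)$ as $\alpha\to0$, with $\beta$ fixed. The two formulas are for small $b$, and their leading terms do not depend on $f_0$ or $f_1$. For arbitrary $b$ we show that both prices are finite.

The closest earlier work on sampling without a process model that we know of concerns continuous inspection plans [17]–[19]. Those results bound the long-run outgoing fraction of defective items, and they involve no false alarm constraint. Measuring delay in units of information goes back to [16].

Our tools also have precedents. Importance weighting is due to [20] and is used for individual sequences in [21]. Randomly timed re-examination is used for changing bandits in [25]. Lemma 1 is a relative of the ballot theorems [22] and of the pruning rule in [23]. Lemma 3 adapts the weighting of change points in [5].

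In Section II we review the DE-CuSum algorithm. Sections III, IV and V contain the formulation, the algorithms and their analysis, respectively. The trade-offs are tabulated in Section VI. Table I lists the notation.

**Table I: Glossary**

| Symbol | Meaning |
|---|---|
| $L$, $z$ | $f_1/f_0$ and the score $\log L$, with $\lvert z\rvert\le b$ |
| $Z_n$, $S_n$ | $z(X_n)$ and $Z_1+\dots+Z_n$, with $S_0=0$ |
| $b_+$ | $\sup_x z(x)$ |
| $I$, $J$ | $D(f_1\Vert f_0)$ and $D(f_0\Vert f_1)$, assumed positive |
| $\mathbb P_\infty$, $\mathbb P_1$ | all observations i.i.d. with density $f_0$, or $f_1$ |
| $M_n$ | $1$ if $X_n$ is observed, $0$ otherwise |
| $H_n$ | history available to the policy at time $n$ |
| $\psi(t)$ | $1/t-1+\log t$ |

## II. Data-Efficient Quickest Change Detection in the I.I.D. Model

### A. The DE-CuSum algorithm

The CuSum statistic is $C_n=(C_{n-1}+Z_n)^+$, with $C_0=0$. The algorithm of [1], without truncation of undershoots, is the following.

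**Algorithm 1 (DE-CuSum).** Fix $\mu,D>0$ and set $W_0=0$.

- If $W_{n-1}\ge0$, observe $X_n$ and set $W_n=W_{n-1}+Z_n$.
- Otherwise skip $X_n$ and set $W_n=\min\{W_{n-1}+\mu,0\}$.

Stop when $W_n>D$.

It is shown in [1] that $W_n\le C_n$ on every path. The approximation $\mu/(\mu+J)$ for the duty cycle is also given there.

### B. Insights from the i.i.d. setting

1. While asleep, the algorithm in effect replaces each missing score by $\mu$. This is safe on every path only if $\mu\ge b_+$, which suggests a critical duty cycle of $b_+/(b_++J)$.
2. The inequality $W_n\le C_n$ controls false alarms without a model. To control delay without a model, we need an inequality in the other direction.
3. A burst of observations continues as long as the score accumulated since its start stays positive. A path that rises a long way in bounded steps has many starting times with this property. Randomly chosen starting times are unlikely to miss all of them.

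## III. Minimax Formulation Without a Post-Change Model

The observations take values in a standard Borel space. Let $R_1,R_2,\dots$ be independent uniform random seeds. A policy $\Psi$ chooses $M_n$ as a function of $(H_{n-1},R_n)$. The history $H_n$ consists of $H_{n-1}$, $R_n$, $M_n$ and, if $M_n=1$, the observation $X_n$. The alarm $\tau\ge1$ is a stopping time of $\{H_n\}$. A policy is *deterministic* if it does not use the seeds.

We consider policies with $\mathbb E_\infty[\tau]<\infty$, and define
$$
\mathsf{FAR}(\Psi)=\frac1{\mathbb E_\infty[\tau]},\qquad
\mathsf{PDC}(\Psi)=\frac{\mathbb E_\infty\big[\sum_{n\le\tau}M_n\big]}{\mathbb E_\infty[\tau]}.
$$
Thus $\mathsf{PDC}$ is the long-run fraction of observations taken when the policy is restarted after each false alarm.

*Remark 1.* In [1] the duty cycle is a limit as $n\to\infty$, conditioned on $\{\tau\ge n\}$. Any policy can be given duty cycle zero in that sense: after a remote time, it takes no observations and stops by coin tossing. We use the ratio above to exclude this.

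At time $\nu$, after a history $h$ on which no alarm has been raised, a *source* takes over the generation of the data. We distinguish three kinds.

- A **blind** source emits a fixed sequence $x_\nu,x_{\nu+1},\dots$, which may be chosen with knowledge of $h$. By averaging, this covers every random process that is independent of the future seeds.
- A **reactive** source draws $X_n$ from a law that may depend on $H_{n-1}$ and $X_\nu,\dots,X_{n-1}$.
- A **prescient** source may use $M_n$ as well.

For each kind, define the worst-case evidence at detection
$$
\mathsf{WED}(\Psi)=\sup\ \mathbb E\Big[\sum_{n=\nu}^{\tau\wedge T}Z_n\ \Big|\ H_{\nu-1}=h\Big]. \tag{1}
$$
The supremum is over all $\nu\le T<\infty$, all alarm-free histories $h$ that $\Psi$ can produce, and all sources of that kind. The sum includes the skipped observations. We write $\mathsf{WED}_B\le\mathsf{WED}_R\le\mathsf{WED}_P$ for the three versions.

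**Problem 1.** For given $0<\alpha,\beta<1$,
$$
\text{minimize }\mathsf{WED}(\Psi)\quad\text{subject to}\quad \mathsf{FAR}(\Psi)\le\alpha\ \text{ and }\ \mathsf{PDC}(\Psi)\le\beta .
$$
We call a policy that meets both constraints *feasible*, and denote the three infima by $\mathsf{WED}^*_B$, $\mathsf{WED}^*_R$ and $\mathsf{WED}^*_P$.

*Remark 2.* Suppose that a source gives each $Z_n$ a conditional mean of at least $\delta>0$ given the past. Since $\{\tau\ge n\}$ is determined by $H_{n-1}$, the mean of $\tau-\nu+1$ is at most $\mathsf{WED}/\delta$. In particular, let
$$
\mathsf{WADD}(\Psi)=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[(\tau-\nu+1)^+\mid H_{\nu-1}]
$$
be Lorden's delay for an i.i.d. change to $f_1$. Then
$$
I\cdot\mathsf{WADD}(\Psi)\le \mathsf{WED}_B(\Psi). \tag{2}
$$

*Remark 3.* If $z$ is unbounded above, (1) is infinite for every policy. On the other hand, take any bounded score that has negative mean under $f_0$ and is positive with positive probability. It can be rescaled so that $\mathbb E_\infty e^{Z_1}=1$, and then $f_1=e^zf_0$ is a density. The formulation therefore covers clipped likelihood ratios. The density $f_1$ only serves to define the score.

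## IV. The Toll-CuSum and Weighted-CuSum Algorithms

The first algorithm is designed for blind sources.

**Algorithm 2 (Toll-CuSum).** Fix $D>0$ and $0<\lambda<1/b$. Let the tolls $U_n$ be independent and uniform on $(0,1/\lambda)$. Set $W_0=0$.

- If $W_{n-1}>0$, observe $X_n$ and set $W_n=(W_{n-1}+Z_n)^+$.
- If $W_{n-1}=0$ and $U_n<b$, observe $X_n$ and set $W_n=(Z_n-U_n)^+$.
- Otherwise skip $X_n$ and set $W_n=0$.

Stop when $W_n>D$.

The algorithm has a second description, which applies to more general statistics. Let $G$ be a measurable real function on nonempty finite words such that
$$
G(uv)\le G(u)+G(v),\qquad G(x)\le b\ \text{ for every single observation } x. \tag{3}
$$
At each time $k$ with $U_k<b$, open a test. Close it at the first $n\ge k$ for which $G(X_k\cdots X_n)\le U_k$. Take an observation whenever some test is open. Let $W_n$ be the largest value of $G(X_k\cdots X_n)-U_k$ among the tests that survive time $n$, and let $W_n=0$ if there are none.

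For the additive statistic $G(X_k\cdots X_n)=Z_k+\dots+Z_n$, all open tests receive the same increments. The leading test stays in the lead until all of them close, so this description reduces to Algorithm 2.

A reactive source can try to close each test by answering a wake-up with negative scores. The second algorithm avoids this by keeping an unbiased account of every score.

**Algorithm 3 (Weighted-CuSum).** Fix $D>0$ and a function $q:[0,\infty)\to[q_{\min},1]$, where $q_{\min}>0$. Set $V_0=0$. At time $n$, observe $X_n$ with probability $q(V_{n-1})$, and set
$$
V_n=\Big(V_{n-1}+\frac{M_nZ_n}{q(V_{n-1})}\Big)^+ .
$$
Stop when $V_n>D$.

The choice of $q$ that gives the optimal constant is
$$
q_s(x)=\begin{cases}\dfrac{2}{2/s-x},&0\le x\le x_s:=2/s-2,\\[2mm] 1,&x>x_s,\end{cases} \tag{4}
$$
with $s$ close to $s_\beta:=1-\sqrt{1-\beta}$.

Under $\mathbb P_\infty$, both algorithms have a probability bounded away from zero of stopping within a fixed number of steps from any state. Hence $\mathbb E_\infty[\tau]<\infty$.

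## V. Analysis and Design of the Algorithms

Throughout, $O(b)$ denotes a quantity bounded by $K_\beta b$ whenever $b\le b_\beta$, where $K_\beta$ and $b_\beta>0$ depend only on $\beta$. The symbol $o(1)$ refers to $\alpha\to0$, or $D\to\infty$, with $f_0$, $f_1$ and $\beta$ fixed. All lemmas are proved in the appendix.

For $G$ satisfying (3), the statistic that uses every observation from time $\nu$ onward is
$$
C_n^\nu=\max\Big\{0,\ \max_{\nu\le k\le n}G(X_k\cdots X_n)\Big\}.
$$
For additive $G$ we have $C_n^1=C_n$. The first lemma is the reverse comparison sought in Section II-B.

**Lemma 1.** *Let $G$ satisfy (3). Fix any data sequence, times $\nu\le n$, and the tolls before time $\nu$. Then $W_n\le C_n^1$, and for $w\ge0$,*
$$
\mathbb P(W_n\le w)\le e^{-\lambda(C_n^\nu-w)^+}. \tag{5}
$$
*If $G$ is additive and $\nu=1$, then also $\mathbb P(W_n=0)\ge e^{-\lambda C_n/(1-\lambda b)}$.*

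The second lemma collects standard facts about random walks.

**Lemma 2.**

*(a) For $y\ge0$, both $\mathbb P_\infty(\sup_nS_n>y)$ and $\mathbb P_1(\inf_nS_n<-y)$ lie in $[e^{-y-b},e^{-y}]$.*

*(b) $\mathbb E_1[(\inf_{n\ge1}S_n)^+]=I$.*

*(c) Each of $I$, $\frac12\mathbb E_\infty Z_1^2$ and $\frac12\mathbb E_\infty(L(X_1)-1)^2$ equals $J(1+O(b))$.*

### A. PDC, FAR and WED of the Toll-CuSum algorithm

The next theorem shows that $\lambda$ can be chosen from $\beta$ and $b$ alone. It holds for every $b$.

**Theorem V.1.** *Let $\lambda=\beta/(1+2b-\beta)$. For every $D$, Algorithm 2 satisfies*
$$
\mathsf{PDC}\le\beta,\qquad \mathsf{WED}_B\le D+b+1/\lambda .
$$
*The threshold can be chosen so that $\mathsf{FAR}\le\alpha$ and*
$$
\mathsf{WED}_B\le\log\frac I\alpha+\psi(\beta)+b\Big(1+\frac2\beta+\frac\beta{1-\beta}\Big)+o(1). \tag{6}
$$

*Proof.* **Evidence.** Fix a history and a blind source. For $y\ge0$, let $n_y$ be the first $n$ with $Z_\nu+\dots+Z_n>D+y$. This time is deterministic. If the sum in (1) exceeds $D+b+y$, then $n_y<\tau$, and hence $W_{n_y}\le D$. By (5), this has probability at most $e^{-\lambda y}$. Integrating over $y$ gives $\mathsf{WED}_B\le D+b+1/\lambda$.

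**Duty cycle.** Put $\rho=\lambda b<1/2$, and first take $D=\infty$. Under $\mathbb P_\infty$, let $\sigma$ be the first $n\ge1$ with $W_n=0$. It has finite mean because the drift is negative, and $\mathbb P_\infty(\sigma=1)>0$. By the renewal theorem,
$$
\mathbb P_\infty(W_n=0)\to\pi:=1/\mathbb E_\infty[\sigma].
$$
By time reversal, $C_n$ converges in law to $C_\infty=\sup_nS_n$. Lemma 2(a) gives, for $t>0$,
$$
\frac1{1+t}\le\mathbb E_\infty e^{-tC_\infty}\le1-\frac{te^{-b}}{1+t}.
$$
Combining this with the two bounds of Lemma 1, we obtain
$$
\frac{1-\rho}{1+\lambda}\le\pi\le\frac{1+\rho}{1+\lambda}. \tag{7}
$$

For finite $D$, the algorithm runs in i.i.d. cycles of length $\sigma_D\le\sigma$, each ending at zero or in an alarm. The first slot of a cycle is observed with probability $\rho$, and all its other slots are observed. By Wald's identity and (7),
$$
\mathsf{PDC}=1-\frac{1-\rho}{\mathbb E_\infty[\sigma_D]}\le1-\frac{(1-\rho)^2}{1+\lambda}\le\frac{\lambda(1+2b)}{1+\lambda}=\beta .
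$$

**False alarms.** Let $A_D$ be the event that the first cycle ends in an alarm. On this event $S_{\sigma_D}>D$, so a change of measure gives $\mathbb P_\infty(A_D)\le e^{-D}\mathbb P_1(A_D)$. Since $\inf_{n\ge1}S_n\le b<1/\lambda$, Lemma 2(b) gives
$$
\mathbb P_1(A_D)\to\mathbb P_1(S_n>U_1\text{ for all }n\ge1)=\lambda I .
$$
Also $\mathbb E_\infty[\sigma_D]\to1/\pi$. Therefore
$$
\mathbb E_\infty[\tau]=\frac{\mathbb E_\infty[\sigma_D]}{\mathbb P_\infty(A_D)}\ge\frac{e^D}{\lambda\pi I}\,(1-o(1)),
$$
and $D=\log(\lambda\pi I/\alpha)+o(1)$ meets the constraint. By (7), $\log(\lambda\pi)\le\log\beta+\rho$. Finally, $\rho\le\beta b/(1-\beta)$ and $1/\lambda=1/\beta-1+2b/\beta$. This proves (6). ∎

### B. PDC, FAR and WED of the Weighted-CuSum algorithm

**Theorem V.2.** *Algorithm 3 satisfies $\mathsf{WED}_R\le D+b/q_{\min}$. Moreover:*

*(a) For every $b$, it can be made feasible with*
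$$
\mathsf{WED}_R\le|\log\alpha|+b+\frac4\beta\Big(b+\log\frac2{\beta\omega}\Big),\qquad \omega=1-\mathbb E_\infty\sqrt{L(X_1)} .
$$

*(b) For small $b$, it can be made feasible with $q=q_s$, $s=s_\beta+O(b)$, and*
$$
\mathsf{WED}_R\le\log\frac I\alpha+2\psi(s_\beta)+O(b)+o(1).
$$

*Proof.* Under a reactive source, $M_n$ and $X_n$ are conditionally independent given the past. The conditional mean of $V_n-V_{n-1}$, given the past and $X_n$, is therefore at least $Z_n$. Summing up to $\tau\wedge T$ bounds (1) by $\mathbb E[V_{\tau\wedge T}]\le D+b/q_{\min}$.

**(a)** Let $x_*=b+(4/\beta)\log(2/(\beta\omega))$. Take $q=\beta/2$ on $[0,x_*]$ and $q=1$ above $x_*$. Put $\eta=\beta/4$.

By convexity, $\mathbb E_\infty L(X_1)^t\le1-2t\omega$ for $0\le t\le1/2$. Hence the conditional mean of $e^{\eta M_nZ_n/q}$ is at most $1-2\eta\omega$. Reflection at zero increases $e^{\eta V_n}$ by at most one. It can occur only when an observation is taken from a state in $[0,x_*]$. Thus
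$$
\mathbb E_\infty[e^{\eta V_n}-e^{\eta V_{n-1}}\mid H_{n-1}]\le\tfrac\beta2\big(1-\omega e^{\eta V_{n-1}}\big).
$$
Summing up to $\tau$ gives $\mathbb E_\infty\sum_{n\le\tau}e^{\eta V_{n-1}}\le\mathbb E_\infty[\tau]/\omega$. Consequently
$$
\mathsf{PDC}\le\beta/2+e^{-\eta x_*}/\omega\le\beta .
$$

Take $D=|\log\alpha|+x_*+2b/\beta$. A sojourn above $x_*$ begins at a level of at most $x_*+2b/\beta$. By Lemma 2(a), it ends in an alarm with conditional probability at most $\alpha$. There are at most $\tau$ sojourns, and one of them ends in an alarm. Hence $1\le\alpha\,\mathbb E_\infty[\tau]$, and (a) follows.

**(b)** Let $b\le1$, $s\in[s_\beta/2,s_\beta]$, $q=q_s$ and $u(x)=\int_0^xq$. From (4), $q^2e^{-u}=s^2$ on $[0,x_s]$, and $u(x)=x-2\psi(s)$ for $x\ge x_s$. It follows that
$$
\int_0^\infty qe^{-u}\,dx=1,\qquad\int_0^\infty q^2e^{-u}\,dx=s^2x_s+s^2=2s-s^2. \tag{8}
$$
Let $r$ be one of the two functions
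$$
r_1=1,\qquad r_2=2s-s^2+b-q .
$$
Both are positive at zero and constant on $[x_s,\infty)$. By (8), the integral $\bar r=\int_0^\infty rqe^{-u}\,dx$ equals $1$ for $r_1$ and $b$ for $r_2$. Define
$$
F(x)=\int_0^xe^{u(t)}\int_0^tr(v)q(v)e^{-u(v)}\,dv\,dt\quad(x\ge0),\qquad F(x)=\tfrac12s\,r(0)\,x^2\quad(x<0).
$$
Then $F''/q-F'=r$ on $[0,\infty)$, the function $F''$ is locally Lipschitz, and $F(x^+)\le F(x)$ for all $x$. For $x\ge x_s$,
$$
F(x)=\bar r\,e^{x-2\psi(s)}-r(x_s)\,x+\text{const}. \tag{9}
$$

Suppose that $V_{n-1}=x$. If $x>x_s+b$, then (9) and $\mathbb E_\infty e^{Z_n}=1$ show that the mean increment of $F(V_n)$ is exactly $Jr(x)$. If $x\le x_s+b$, Taylor's formula and Lemma 2(c) bound the mean increment by
$$
q\,\mathbb E_\infty[F(x+Z_n/q)-F(x)]=J\big(F''(x)/q-F'(x)+O(b)\big).
$$
Here we used $\mathbb E_\infty|Z_n|^3\le b\,\mathbb E_\infty Z_n^2$. All arguments of $F$ lie in an interval determined by $\beta$. So there is a constant $K$, depending only on $\beta$, such that
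$$
\mathbb E_\infty F(V_\tau)\le J\,\mathbb E_\infty\sum_{n\le\tau}\big(r(V_{n-1})+Kb\big). \tag{10}
$$

For $r=r_2$, the left side of (10) is positive when $D$ is large, by (9). Hence $\mathsf{PDC}\le2s-s^2+(K+1)b$. Choose $s=s_\beta+O(b)$ so that this bound equals $\beta$.

For $r=r_1$, (9) and (10) give
$$
J(1+Kb)\,\mathbb E_\infty[\tau]\ge e^{D-2\psi(s)}(1-o(1)).
$$
So $D=\log(I/\alpha)+2\psi(s_\beta)+O(b)+o(1)$ meets the false alarm constraint. This proves (b). ∎

### C. Lower bounds for all policies

We construct a source that adjusts the strength of the change according to what the policy has seen. Let $y_0>0$, and let $\theta:[y_0,\infty)\to[0,\infty)$ be continuous, with $(1-e^{-b})\theta(y)\le y$. Define $Y_0=y_0$ and
$$
\tilde Y_n=Y_{n-1}+M_n\,\theta(Y_{n-1})\big(L(X_n)-1\big),\qquad Y_n=\max\{y_0,\tilde Y_n\}.
$$
The *$\theta$-source* draws $X_n$ from the density
$$
f_0(x)\Big[1+\frac{\theta(Y_{n-1})}{Y_{n-1}}\big(L(x)-1\big)\Big].
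$$
It is reactive, because $Y_{n-1}$ is a function of $H_{n-1}$. For $\theta(y)=y$ it is the i.i.d. source with density $f_1$. For a continuous function $F$, put
$$
\varphi(y)=(I+J)\theta(y)-Jy,\qquad \Delta F(y)=\mathbb E_\infty F\big(y+\theta(y)(L(X_1)-1)\big)-F(y).
$$

**Lemma 3.** *Let $\Psi$ be feasible. Suppose that $d\ge0$ bounds the expectation in (1) under the $\theta$-source, for all $\nu$ and $T$ and for $\mathbb P_\infty$-almost every history. Let $F(y_0)=0$, and let $F\ge0$ at all possible values of $\tilde Y_n$ below $y_0$. Suppose that*
$$
\varphi(y)\ge A\quad\text{and}\quad\varphi(y)-\Delta F(y)\ge A-B\qquad\text{for all }y\ge y_0, \tag{11}
$$
*where $B\ge0$ and $A>\beta B$. Then*
$$
\frac{A-\beta B}\alpha\le\sup_{y\ge y_0}\{dy-F(y)\}.
$$

The i.i.d. source is not the worst blind source, because it loses evidence in its initial dip. The next lemma improves (2) accordingly.

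**Lemma 4.** *There is a function $\varepsilon$, depending only on $f_0$ and $f_1$, with $\varepsilon(t)\to0$ as $t\to\infty$, such that every policy with finite $\mathsf{WED}_B$ satisfies*
$$
I\cdot\mathsf{WADD}\le\mathsf{WED}_B-e^{-b}+\varepsilon(\mathsf{WED}_B).
$$

**Theorem V.3.** *For every $b$, every feasible policy satisfies*
$$
\mathsf{WED}_B\ge I\cdot\mathsf{WADD}\ge\log\frac{(1-\beta)I}\alpha . \tag{12}
$$
*For small $b$, uniformly over feasible policies,*
$$
I\cdot\mathsf{WADD}\ge\log\frac I\alpha+\psi(\beta)-1-O(b)-o(1), \tag{13}
$$
$$
\mathsf{WED}_B\ge\log\frac I\alpha+\psi(\beta)-O(b)-o(1), \tag{14}
$$
$$
\mathsf{WED}_R\ge\log\frac I\alpha+2\psi(s_\beta)-O(b)-o(1). \tag{15}
$$

*Proof.* We may assume that the quantity being bounded is finite.

**Blind sources.** Take $y_0=1$, $\theta(y)=y$ and $d=I\cdot\mathsf{WADD}$. For $0<c<1/\beta$, put $\kappa=(c-1)I/J$ and
$$
F(y)=y\log y-y+1+\kappa\,(y-1-\log y).
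$$
Then $\varphi(y)=Iy$ and $\Delta F(y)=Iy+(c-1)I$. So (11) holds with $A=I$ and $B=cI$.

We have $F(1)=F'(1)=0$ and $F''(y)=(y+\kappa)/y^2$. Hence $F\ge0$ on $[e^{-b},1]$ whenever $\kappa\ge-e^{-b}$. This is always true for $c=1$. In that case Lemma 3 gives $(1-\beta)I/\alpha\le e^d-1$, which together with (2) proves (12).

Now take $c=1/\beta-1$. By Lemma 2(c), $\kappa=1/\beta-2+O(b)$, which exceeds $-e^{-b}$ for small $b$. Also $A-\beta B=\beta I$. Since $\log y=o(y)$ as $y\to\infty$, the supremum in Lemma 3 is at most $e^{d-\kappa+o(1)}$ as $d\to\infty$. Thus
$$
d\ge\log(I/\alpha)+\log\beta+\kappa-o(1),
$$
which is (13). Lemma 4 and (12) then give (14).

**Reactive sources.** Take $d=\mathsf{WED}_R$, $c=1/(2s_\beta)>1/2$ and $y_0=2b$. Assume that $b\le1/2$ and $y_0<2c-1$. Define $\theta$ and $F$ by $F(y_0)=F'(y_0)=0$ and
$$
\theta(y)=\frac{1+y}2,\quad F''(y)=\frac{4c}{(1+y)^2}\qquad\text{for }0\le y\le2c-1,
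$$
$$
\theta(y)=y+1-c,\quad F''(y)=\frac1{y+1-c}\qquad\text{for }y\ge2c-1.
$$
For $y\ge y_0$ we have $(1-e^{-b})\theta(y)\le b(1+y)\le y$, so the source is well defined. The function $F$ is convex and nonnegative, and $F''$ is Lipschitz. On both ranges,
$$
2\theta-y\ge1,\qquad 2\theta-y-\theta^2F''=1-c. \tag{16}
$$
On the upper range,
$$
F=\theta\log(\theta/c)+(k-1)\theta+\text{const},\qquad k=\frac{4c}{1+y_0}-2. \tag{17}
$$

For $y\le4c$, Lemma 2(c) and Taylor's formula give
$$
\varphi=J\big(2\theta-y+O(b)\big),\qquad\Delta F=J\big(\theta^2F''+O(b)\big).
$$
For $y>4c$, an observation multiplies $\theta$ by $L$ and leaves $y$ in the upper range. So (17) gives $\Delta F=I\theta$ exactly, while $\varphi=I\theta+(1-c)J$ with $\theta\ge c$. These facts and (16) show that (11) holds with $A=J(1-O(b))$ and $B=cJ$.

By (17), the supremum in Lemma 3 is $c\,e^{d-k}(1+o(1))$ as $d\to\infty$. Hence
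$$
d\ge\log\frac I\alpha+\log\frac{1-c\beta}c+4c-2-O(b)-o(1).
$$
Since $\beta=2s_\beta-s_\beta^2$, we have $(1-c\beta)/c=s_\beta^2$. Also $4c-2=2/s_\beta-2$. This proves (15). ∎

### D. Asymptotic optimality

Theorems V.1, V.2 and V.3 together give the main result.

**Theorem V.4.** *Fix $0<\beta<1$, and let $f_1\ne f_0$ satisfy $|\log(f_1/f_0)|\le b$.*

*(a) For every $b$, both $\mathsf{WED}_B^*$ and $\mathsf{WED}_R^*$ equal $|\log\alpha|+O(1)$ as $\alpha\to0$.*

*(b) There are constants $b_\beta>0$ and $K_\beta$, depending only on $\beta$, such that for $b\le b_\beta$,*
$$
\limsup_{\alpha\to0}\Big|\mathsf{WED}_B^*-\log\frac I\alpha-\psi(\beta)\Big|\le K_\beta b,
$$
$$
\limsup_{\alpha\to0}\Big|\mathsf{WED}_R^*-\log\frac I\alpha-2\psi\big(1-\sqrt{1-\beta}\big)\Big|\le K_\beta b .
$$
*Algorithms 2 and 3, respectively, attain these values to the same accuracy.*

Protection against all blind sources costs nothing in the i.i.d. model, to this accuracy. The following is immediate from (6), Lemma 4 and (13).

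**Corollary 1.** *For small $b$, the value of $I\cdot\mathsf{WADD}$ for the Toll-CuSum algorithm of Theorem V.1 is within $O(b)+o(1)$ of its infimum over all feasible policies.*

### E. Prescient sources and deterministic policies

**Theorem V.5.** *Let $\beta_0=b_+/(b_++J)$. The following hold for every $b$ and $\alpha$.*

*(a) If $\beta\ge\beta_0$, some feasible deterministic policy has $\mathsf{WED}_P\le|\log\alpha|+3b$.*

*(b) If $\beta<\beta_0$, every feasible policy has*
$$
\mathsf{WED}_P\ge\frac{(b_++J)(\beta_0-\beta)}\alpha .
$$
*For a deterministic policy, the same bound holds for $\mathsf{WED}_B$.*

*Proof.* **(a)** Use Algorithm 1 with $\mu=b_+$ and $D=|\log\alpha|+b$, but set $W_n=W_{n-1}+\mu$ in skipped slots. Then $W_n-W_{n-1}\ge Z_n$ on every path, and $-b\le W_n\le D+b$ for $n\le\tau$. So the sum in (1) is at most $D+2b$.

Each burst of observations begins at a level below $b$. By Lemma 2(a), it ends in a false alarm with conditional probability at most $\alpha$. Hence $\mathsf{FAR}\le\alpha$. Finally,
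$$
0<\mathbb E_\infty[W_\tau]=\mathbb E_\infty[\tau]\,\big(b_+(1-\mathsf{PDC})-J\cdot\mathsf{PDC}\big),
$$
so $\mathsf{PDC}<\beta_0$.

**(b)** Fix $x$ with $z(x)>0$, and let $\nu=1$. The source emits $x$ when $M_n=0$, and a fresh draw from $f_0$ when $M_n=1$. The history then has the same law as under $\mathbb P_\infty$. As $T\to\infty$, the expectation in (1) tends to
$$
\mathbb E_\infty[\tau]\,\big(z(x)(1-\mathsf{PDC})-J\cdot\mathsf{PDC}\big).
$$
Letting $z(x)\to b_+$ gives the bound. If the policy is deterministic, the emitted sequence does not depend on the seeds, so this source is a mixture of blind sources. ∎

*Remark 4.* We have $\mathbb E_\infty Z_1^2\le b\,\mathbb E_\infty|Z_1|\le b(2b_++J)$. Lemma 2(c) then gives $\beta_0=1-O(b)$. Thus, for small $b$, a deterministic policy such as the DE-CuSum algorithm can skip only an $O(b)$ fraction of the observations if $\mathsf{WED}_B$ is to remain logarithmic in $1/\alpha$.

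### F. Dependent data and composite hypotheses

Lemma 1 uses neither independence nor additivity for its main bound. We now apply it to a general statistic. Let $\tau_C^\nu(a)$ be the first $n\ge\nu$ with $C_n^\nu>a$. Let $\xi$ be an independent exponential random variable with mean $1/\lambda$.

**Theorem V.6.** *Let $G$ satisfy (3), and let $\tau$ be the first $n$ with $W_n>D$ in the general form of the Toll-CuSum algorithm.*

*(a) On every data sequence,*
$$
\tau_C^1(D)\ \le\ \tau\ \le_{\rm st}\ \tau_C^\nu(D+\xi)\qquad\text{for every }\nu, \tag{18}
$$
*where $\le_{\rm st}$ is the stochastic order. This remains true conditionally on the tolls before time $\nu$.*

*(b) Suppose that the pre-change data are stationary, ergodic and independent of the tolls, and that $\mathbb E\,G(X_1\cdots X_m)<0$ for some $m$. Then for every $\beta>0$ there is a $\lambda>0$, not depending on $D$, for which the sampling rule, run without stopping, satisfies $\sup_n\mathbb P(M_n=1)\le\beta$.*

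*Proof.* **(a)** The first inequality follows from $W_n\le C_n^1$. For the second, (5) gives, for $n\ge\nu$,
$$
\mathbb P(\tau>n)\le\min_{\nu\le j\le n}e^{-\lambda(C_j^\nu-D)^+}=\mathbb P\big(\tau_C^\nu(D+\xi)>n\big).
$$

**(b)** Extend the process to negative times. By the subadditive ergodic theorem [24], applied to the inverse shift,
$$
\frac1nG(X_{-n+1}\cdots X_0)\to\inf_m\frac1m\mathbb E\,G(X_1\cdots X_m)\in[-\infty,0)\quad\text{a.s.}
$$
So the number $N$ of indices $k\le0$ with $G(X_k\cdots X_0)>0$ is almost surely finite. A test opened at $k<n$ can still be open at time $n$ only if $G(X_k\cdots X_{n-1})>0$. By stationarity and a union bound,
$$
\mathbb P(M_n=1)\le\mathbb E\min\{1,\lambda b(N+1)\}.
$$
The right side tends to zero with $\lambda$. ∎

By (18), every false alarm bound for the full-sampling test also holds for $\tau$. Every delay bound carries over after the threshold is raised by $\xi$, provided that the data are independent of the tolls. For example, suppose that the mean delay of $\tau_C^\nu(a)$, given the past, is at most $(a+c)/\delta$ for all $a\ge D$. Then the mean delay of $\tau$ is at most $(D+c)/\delta+1/(\lambda\delta)$. The added term does not depend on $D$.

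Two examples of statistics satisfying (3) are the following.

- **Generalized likelihood ratios.** Take $G(x_1\cdots x_n)=\sup_\vartheta\sum_iz_\vartheta(x_i)$, for a countable family of scores bounded above by $b$. No least favorable member is needed.
- **Finite hidden Markov models.** Take $G(w)=\log\max_jp_1(w\mid j)-\log\min_jp_0(w\mid j)$. Here $p_i(w\mid j)>0$ is the probability of the word $w$ given the preceding hidden state $j$. Subadditivity follows by conditioning on the hidden state between the two words.

## VI. Trade-off Curves

Table II evaluates the two constants of Theorem V.4. The entries are values of the formulas, in nats, and omit the $O(b)$ error. They are not simulation results.

**Table II: Price of the duty cycle constraint**

| $\beta$ | Blind: $\psi(\beta)$ | Reactive: $2\psi(1-\sqrt{1-\beta})$ |
|---|---|---|
| 0.75 | 0.046 | 0.61 |
| 0.5 | 0.31 | 2.37 |
| 0.25 | 1.61 | 8.91 |
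| 0.1 | 6.70 | 31.0 |
| 0.01 | 94.4 | 386 |

As $\beta\to0$, the two constants behave as $1/\beta$ and $4/\beta$. In this limit, taken after $b\to0$, revealing the past sampling decisions to the source multiplies the price of skipping by four.

## VII. Conclusions and Future Work

We showed that, for bounded scores, any fixed fraction of the pre-change observations can be skipped at a bounded cost in evidence, without a post-change model. This remains true when the data react to past sampling decisions. Randomization is necessary exactly when $\beta<b_+/(b_++J)$. For small scores, we determined the optimal cost against blind and reactive sources.

The constants in Theorem V.4 are sharp only up to $O(b)$, and their exact values for a fixed pair $(f_0,f_1)$ remain open. Theorem V.6 is a comparison with the full-sampling test and has no matching lower bound. It also does not cover reactive sources.

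## Appendix

*Proof of Lemma 1.* The bound $W_n\le C_n^1$ holds because the tolls are positive. Put
$$
g_k=G(x_k\cdots x_n),\qquad g_{n+1}=0,\qquad m_k=\max_{k\le j\le n+1}g_j,
$$
and
$$
a_k=\max\{m_k,w\}-\max\{m_{k+1},w\}.
$$
By (3), $g_k\le b+g_{k+1}$, so $0\le a_k\le b$. The sum of the $a_k$ telescopes:
$$
\sum_{k=\nu}^na_k=(C_n^\nu-w)^+ .
$$

Suppose that $U_k<a_k$. Then test $k$ is opened, and $m_k=g_k$. For $k\le j\le n$, subadditivity gives
$$
G(x_k\cdots x_j)\ge g_k-g_{j+1}\ge m_k-m_{k+1}\ge a_k>U_k .
$$
So the test survives time $n$, and $W_n\ge g_k-U_k>w$. By independence of the tolls,
$$
\mathbb P(W_n\le w)\le\prod_{k=\nu}^n(1-\lambda a_k),
$$
which implies (5).

Now let $G$ be additive, $\nu=1$ and $w=0$. Then $G(x_k\cdots x_j)=g_k-g_{j+1}$, so test $k$ survives time $n$ if and only if $U_k<a_k$. The last display is then an equality. The lower bound follows from $1-t\ge e^{-t/(1-\lambda b)}$ for $0\le t\le\lambda b$. ∎

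*Proof of Lemma 2.* (a) The process $e^{S_n}$ under $\mathbb P_\infty$ and the process $e^{-S_n}$ under $\mathbb P_1$ are martingales with mean one that tend to zero. Stop each at its first passage above $e^y$. The value at passage lies in $(e^y,e^{y+b}]$, and optional stopping gives the bounds.

(b) Let $m=\inf_{n\ge0}S_n$ and $m'=\inf_{n\ge1}S_n-Z_1$. These have the same law, and they are integrable by (a). Since $m=\min\{0,Z_1+m'\}$, we have $(Z_1+m')^+=Z_1+m'-m$. Now take expectations.

(c) The four quantities, including $J$, are the $f_0$-means of
$$
ze^z-e^z+1,\qquad z^2/2,\qquad(e^z-1)^2/2,\qquad e^z-1-z .
$$
Each of these equals $\frac12z^2(1+O(b))$ for $|z|\le b$. ∎

*Proof of Lemma 3.* Fix $T$ and put $N=\tau\wedge T$. Under the $\theta$-source, the conditional mean of $Z_n$ is $\varphi(Y_{n-1})/Y_{n-1}$. The conditional law of $H_n$ given $H_{n-1}$ has density $\tilde Y_n/Y_{n-1}$ with respect to its law under $\mathbb P_\infty$.

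Let $v_n$ be the conditional mean of $\sum_{k=n+1}^NZ_k$ given $H_n$, when the $\theta$-source starts at time $n+1$. Then $v_n\le d$ almost surely, and $v_N=0$. On $\{N\ge n\}$,
$$
Y_{n-1}v_{n-1}=\varphi(Y_{n-1})+\mathbb E_\infty[\tilde Y_nv_n\mid H_{n-1}].
$$
We have $\mathbb E_\infty[\tilde Y_n\mid H_{n-1}]=Y_{n-1}$ and $\tilde Y_n\le Y_n$. Therefore
$$
Y_{n-1}(d-v_{n-1})+\varphi(Y_{n-1})=\mathbb E_\infty[\tilde Y_n(d-v_n)\mid H_{n-1}]\le\mathbb E_\infty[Y_n(d-v_n)\mid H_{n-1}].
$$
All these variables are bounded for fixed $T$. Summing over $n\le N$ gives
$$
\mathbb E_\infty\sum_{n\le N}\varphi(Y_{n-1})\le d\,\mathbb E_\infty[Y_N].
$$

The assumptions on $F$ imply $F(Y_n)\le F(\tilde Y_n)$, so
$$
\mathbb E_\infty F(Y_N)\le\mathbb E_\infty\sum_{n\le N}M_n\,\Delta F(Y_{n-1}).
$$
Subtracting and using (11), we obtain
$$
\mathbb E_\infty\sum_{n\le N}(A-BM_n)\le\mathbb E_\infty[dY_N-F(Y_N)]\le\sup_{y\ge y_0}\{dy-F(y)\}.
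$$
As $T\to\infty$, the left side tends to $(A-B\cdot\mathsf{PDC})\,\mathbb E_\infty[\tau]$, which is at least $(A-\beta B)/\alpha$. ∎

*Proof of Lemma 4.* Fix $\nu$ and an alarm-free history, and let the later data be i.i.d. with density $f_1$. Measure time from $\nu-1$, so that $S_n$ is the sum of the first $n$ post-change scores. Let $m=\min_{n\ge0}S_n$, first attained at time $\sigma$, and put $Q=\max_{n\le\sigma}S_n-m$. We have $Q\le b\sigma$ and
$$
\mathbb P_1(\sigma=n)\le\mathbb P_1(S_n\le0)\le\big(\mathbb E_\infty\sqrt{L(X_1)}\big)^n .
$$
So $Q$ is integrable, and $\varepsilon(t):=\mathbb E_1(Q-t)^+\to0$ as $t\to\infty$.

Condition on the whole data sequence, which fixes $\sigma$. If $\tau\wedge T\le\sigma$, then $S_{\tau\wedge T}-m\le Q$. Otherwise the history at time $\sigma$ is alarm-free, and the remaining data form a blind source. Given that history, (1) bounds the mean of $S_{\tau\wedge T}-m$ by $\mathsf{WED}_B$. Hence
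$$
\mathbb E_1[S_{\tau\wedge T}-m]\le\mathbb E_1\max\{\mathsf{WED}_B,Q\}=\mathsf{WED}_B+\varepsilon(\mathsf{WED}_B).
$$
By Wald's identity, $\mathbb E_1[S_{\tau\wedge T}]=I\,\mathbb E_1[\tau\wedge T]$. By Lemma 2(a), $\mathbb E_1[-m]\ge e^{-b}$. Letting $T\to\infty$ proves the lemma. ∎
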